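\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\q}{\mathsf{q}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\ym}{y_{\mathrm{m}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\allowdisplaybreaks

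\title{The price of an unknown growing exosystem\\ in noisy output regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bisoffi, Liu, Hu and De Persis design output regulators for an unknown linear plant from input-output data. Their exosystem must be known, but it may generate exponentially growing signals. We determine what is lost when the exosystem is unknown too. For square, minimal, nonresonant discrete-time plants with $p$ outputs measured in white Gaussian noise, and a minimal exosystem of known order, we compute the least steady-state quadratic cost over all causal controllers. It is given by a Kalman filtering formula in which each exosystem mode is counted $p$ times if the exosystem is known and $p+1$ times if it is not. The lower bound holds for almost every system, regardless of adaptation and of any finite noisy experiment. A finite-dimensional time-invariant regulator matches it, to any prescribed accuracy, on a neighborhood of any given system. For a stable minimum-phase single-output plant of relative degree one, with exosystem matrix $S$ and noise variance $\sigma^2$, the least mean-square error rises from $\sigma^2(|\det S|^2-1)$ to $\sigma^2(|\det S|^4-1)$.
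\end{abstract}

\section{Introduction}

In output regulation, a controller has to stabilize a plant and drive an error to zero in spite of references and disturbances. These form the exosignal, which is generated by an exosystem $w^+=Sw$. In \cite{source}, Bisoffi, Liu, Hu and De Persis solve this problem for a class of unknown plants with $p$ outputs, using only input-output data. Their regulator contains $p$ copies of the modes of $S$. They allow $S$ to have any eigenvalues of modulus at least one, and they need no bound on the exosignal. In exchange, $S$ has to be known exactly.

Two improvements suggest themselves. The first is to learn the plant so well that one copy of the exosystem does the work of $p$ copies. The second is to learn $S$ along with the plant. Since measurements keep arriving during operation, one may expect both to be free in the long run, even if the measurements are noisy. We show that, for the growing exosignals admitted in \cite{source}, neither is free in general, and we find the exact price of each.

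The reason is simple. A growing exosignal reveals its parameters exponentially fast, but it magnifies the remaining parameter errors at the same rate. Each such parameter therefore acts as an unstable state that has to be estimated forever.

\subsection{Contribution}

We consider square, minimal, nonresonant plants, a minimal exosystem of known order, and white Gaussian measurement noise. We distinguish whether (a)~all matrices are known, (b)~only $S$ is known, as in \cite{source}, or (c)~no matrix is known. To these cases we attach internal models with $1$, $p$ and $p+1$ copies of the modes of $S$, and an explicit cost $J^\star$.

(i)~No causal controller has a cost below $J^\star$, except on a set of systems of measure zero (Theorem~\ref{thm:lower}). The controller may be nonlinear and time-varying and may have unlimited memory.

(ii)~On a neighborhood of any given system, one finite-dimensional time-invariant regulator comes within any prescribed distance of $J^\star$, from all initial conditions (Theorem~\ref{thm:upper}). Without noise it regulates exactly. In case (c) it does so although the growth rates of the exosignal are uncertain.

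(iii)~No finite noisy experiment lowers the bound. On compact classes of systems in which all exosystem modes grow exponentially, one finite experiment suffices to approach it with high probability (Theorem~\ref{thm:data}).

(iv)~For minimum-phase plants of relative degree one and a cost on the error alone, case (c) is strictly more expensive than case (b) exactly when $S$ has an eigenvalue outside the unit circle (Proposition~\ref{prop:closed}).

(v)~There is also a consequence for steps and sinusoids. For single-output plants of relative degree one with sufficiently fast poles and zeros, uncertainty in $S$ squares the least noise gain compatible with a prescribed convergence rate (Corollary~\ref{cor:rate}).

\subsection{Relation with the literature}

The need for $p$ copies in a robust \emph{linear} regulator is the internal model principle \cite{francis}. Case (b) shows that their cost in noise cannot be avoided by any learning controller. The data-driven predictive regulator of \cite{liu} tolerates bounded noise and, like \cite{source}, requires $S$.

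Regulators for unknown exosystems have been built by adaptation \cite{marino}, by identifiers acting on the internal model \cite{bin}, by nonlinear internal models \cite{isidori} and, recently, from data \cite{ddadaptive}. The closest result on noise is that of Li and Weiss \cite{liweiss}. For a known plant and an unknown \emph{harmonic} exosystem, and under a condition on a gain bound, the error of their adaptive regulator converges in mean square to that of the corresponding regulator with known frequencies. We show that, for growing exosystems, no controller can in general recover the best performance with known $S$. Our regulator uses the ideas of least-squares fitting and of a nonlinear internal model, as in \cite{bin,isidori}. Its new feature is an estimate that is uniform in the size of the exosignal, see Lemma~\ref{lem:im}.

Several ingredients come from elsewhere. The expression $\sigma^2(\prod|\lambda_i|^2-1)$ for \emph{known} unstable modes $\lambda_i$ is familiar from control over noisy channels \cite{braslavsky}. In explosive autoregressions, parameter estimation is known to leave a nonvanishing term in the prediction error \cite{fuller}, and \cite{ploberger} gives bounds for almost all parameters in models with trending regressors. Our lower bound combines the integration by parts behind the van Trees inequality \cite{gill} with the almost-everywhere point of view of \cite{bahadur}. For scalar signals, the tangent space to the set of linear recurrences of a given order is described by the squared recurrence \cite{zvonarev}, and Lemma~\ref{lem:tangent} is a vector version of this fact. We are not aware of an earlier determination of the optimal regulation cost with an unknown growing exosystem.

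\subsection{Outline}

Section~\ref{sec:problem} states the problem. Section~\ref{sec:models} constructs the three internal models and the cost $J^\star$. Section~\ref{sec:main} shows that $J^\star$ is the optimal cost, and Section~\ref{sec:example} works out an example. The appendices contain the proofs.

\subsection{Notation}

We write $x^+(k):=x(k+1)$ and use $\q$ for this shift as an operator. Parentheses $(x_1,x_2)$ stack column vectors. The Euclidean norm is $|\cdot|$, also for the coefficients of a polynomial, and $|x|_X^2:=x^\top Xx$. The pseudoinverse of $D$ is $D^\dagger$. For a square matrix $A$ with eigenvalues $\lambda_i$, we set $\mathsf{M}(A):=\prod_i\max\{1,|\lambda_i|\}$. ``Almost every'' refers to Lebesgue measure.

\section{Problem formulation}
\label{sec:problem}

We add measurement noise to the system of \cite{source}, that is,
\begin{equation}\label{eq:sys}
w^+=Sw,\qquad x^+=Ax+Bu+Pw,\qquad y=Cx+Qw,\qquad \ym=y+v,
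\end{equation}
with $w\in\R^d$, $x\in\R^n$ and $u,y\in\R^p$. The dimensions are known, and the vectors $v(k)$ are independent with law $N(0,\sigma^2I_p)$, $\sigma>0$. By a \emph{system} we mean the six matrices together with $x(0)$ and $w(0)$. A \emph{controller} is any sequence of Borel maps that produce $u(k)$ from $\ym(0),\dots,\ym(k)$. The first assumption is the one made on $S$ in \cite{source}.

\begin{assumption}\label{ass:S}
No eigenvalue of $S$ has modulus less than one.
\end{assumption}

\begin{assumption}\label{ass:plant}
The triple $(A,B,C)$ is minimal, and $\smat{A-\lambda I&B\\ C&0}$ is nonsingular for each eigenvalue $\lambda$ of $S$.
\end{assumption}

By this nonresonance condition, the regulator equations
\begin{equation}\label{eq:reg}
\Pi S=A\Pi+B\Gamma+P,\qquad 0=C\Pi+Q
\end{equation}
have a unique solution $(\Pi,\Gamma)$ for every $(P,Q)$ \cite[Ch.~1]{huang}. With $\tilde x:=x-\Pi w$ and the steady-state input $f(k):=\Gamma S^kw(0)$, the plant becomes
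\begin{equation}\label{eq:matched}
\tilde x^+=A\tilde x+B(u-f),\qquad y=C\tilde x .
\end{equation}

\begin{assumption}\label{ass:min}
The pair $(S,w(0))$ is controllable and the pair $(S,\Gamma)$ is observable.
\end{assumption}

This says that the exosystem is a minimal generator of $f$. It implies that the minimal polynomial $m_S$ of $S$ has degree $d$. We measure performance by
\begin{equation}\label{eq:cost}
J:=\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\E\,c(k),\qquad c:=|y|^2+r|u-f|^2 .
\end{equation}

\begin{assumption}\label{ass:cost}
Either $r>0$, or else $r=0$, $CB$ is nonsingular and $A-B(CB)^{-1}CA$ is Schur.
\end{assumption}

The second alternative describes minimum-phase plants of relative degree one. In both, there is a solution $X\succeq0$ of the Riccati equation
\[
X=C^\top C+A^\top XA-K^\top\Lambda K,\qquad \Lambda:=rI+B^\top XB\succ0,\qquad K:=-\Lambda^{-1}B^\top XA,
\]
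with $A+BK$ Schur, and it depends continuously on $(A,B,C)$. For $r=0$ it is $X=C^\top C$. Completing squares gives
\begin{equation}\label{eq:squares}
c=|e|_\Lambda^2+|\tilde x|_X^2-|\tilde x^+|_X^2,\qquad e:=u-f-K\tilde x .
\end{equation}
From now on, we consider only systems that satisfy Assumptions~\ref{ass:S}--\ref{ass:cost}.

\begin{problem}\label{prob}
With $x(0)$ and $w(0)$ unknown, find the least cost $J$ that a controller can guarantee when
\begin{itemize}
\item[(a)] $A$, $B$, $C$, $P$, $Q$ and $S$ are known;
\item[(b)] $S$ is known and $A$, $B$, $C$, $P$, $Q$ are uncertain;
\item[(c)] all six matrices are uncertain.
\end{itemize}
\end{problem}

The uncertain matrices range over a neighborhood of nominal ones, which may be arbitrarily small. In Section~\ref{sec:data}, data take the place of the nominal matrices.

\section{Three internal models and their noise cost}
\label{sec:models}

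By Assumption~\ref{ass:min}, each eigenspace of $S$ is a line that is not annihilated by $\Gamma$. Hence there is $\gamma\in\R^p$ for which the matrix $\mathcal O$ with rows $\gamma^\top\Gamma S^i$, $i=0,\dots,d-1$, is nonsingular. Set
\begin{equation}\label{eq:R}
R(z):=z^dI_p-\Gamma S^d\mathcal O^{-1}\bmat{1&z&\cdots&z^{d-1}}^\top\gamma^\top .
\end{equation}
To each case we attach a monic matrix polynomial $\mathcal I$ of degree $2d$, the \emph{internal model}, and a number of copies $\nu$.
\begin{center}
\begin{tabular}{c|l|l|c}
case & unknowns in $f$ & $\mathcal I(z)$ & $\nu$\\ \hline
(a) & $w(0)$ & $z^dR(z)$ & $1$\\
(b) & $w(0),\ \Gamma$ & $z^dm_S(z)I_p$ & $p$\\
(c) & $w(0),\ \Gamma,\ S$ & $m_S(z)R(z)$ & $p+1$
\end{tabular}
\end{center}
The factor $z^d$ only equalizes the degrees. Apart from it, the model in case (b) has the modes of the one in \cite[\S2]{source}. These choices are explained by the next lemma, in which $f$ is regarded as a signal on $\Z$.

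\begin{lemma}\label{lem:tangent}
We have $R(\q)f=0$ and $\det\mathcal I(z)=z^{(2p-\nu)d}m_S(z)^\nu$. The directional derivatives of $f$ with respect to the unknowns form exactly the space
\[
\mathcal T:=\{g\colon\Z\to\R^p \mid \mathcal I(\q)g=0\},
\]
which has dimension $\nu d$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:tangent}.
\end{proof}

Define the window $\eta(k):=(f(k),\dots,f(k+2d-1))$ and $H:=\bmat{I_p&0&\cdots&0}$, so that $f=H\eta$. For $N(z)=z^{2d}I_p+\sum_{i<2d}N_iz^i$, let $\Phi[N]$ be the block companion matrix
\[
\Phi[N]\colon(\eta_0,\dots,\eta_{2d-1})\mapsto\Big(\eta_1,\dots,\eta_{2d-1},-\sum_{i<2d}N_i\eta_i\Big).
\]
We join the internal model to the plant through
\begin{equation}\label{eq:aug}
\Phi:=\Phi[\mathcal I],\qquad \Ab:=\bmat{A&-BH\\0&\Phi},\qquad \Cb:=\bmat{C&0},\qquad \Kb:=\bmat{K&H}.
\end{equation}
Let the columns of $V$ be a basis of the spectral subspace of $\Ab$ for $\{|z|>1\}$, and define $\Ab_+$ and $\Cb_+$ by $\Ab V=V\Ab_+$ and $\Cb_+:=\Cb V$. The answer to Problem~\ref{prob} will be
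\begin{equation}\label{eq:Jstar}
J^\star:=\sigma^2\tr(\Lambda\Kb\Sigma\Kb^\top),\qquad \Sigma:=VW^{-1}V^\top,\qquad W:=\sum_{t=0}^\infty(\Cb_+\Ab_+^{-t})^\top\Cb_+\Ab_+^{-t},
\end{equation}
with $\Sigma:=0$ if the subspace is trivial. A subscript indicates the case when needed.

\begin{lemma}\label{lem:Sigma}
The following hold.
\begin{itemize}
\item[(i)] $W\succ0$, and $J^\star$ does not depend on $\gamma$, on $V$, or on the bases for $x$ and $w$.
\item[(ii)] $\Sigma_{\rm a}\preceq\Sigma_{\rm b}\preceq\Sigma_{\rm c}$, with equalities if $|\det S|=1$.
\item[(iii)] $J^\star$ is a lower semicontinuous function of the system matrices.
\item[(iv)] For each $\eps>0$ there is $L$ such that $(I-L\Cb)\Ab$ is Schur and the stationary solution of
\begin{equation}\label{eq:filter}
\xi^+=(I-L\Cb)\Ab\xi+Lv^+
\end{equation}
satisfies $\E|\Kb\xi|_\Lambda^2\le J^\star+\eps\sigma^2$.
\end{itemize}
\end{lemma}
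\begin{proof}
See Appendix~\ref{app:Sigma}.
\end{proof}

When only the error is penalized, the number of copies appears as an exponent.

\begin{proposition}\label{prop:closed}
Let $r=0$ and $\Omega:=I_p+\Cb\Ab\Sigma\Ab^\top\Cb^\top$. Then
\[
J^\star=\sigma^2(\tr\Omega-p),\qquad \det\Omega=\mathsf M(A)^2\,|\det S|^{2\nu}.
\]
If $|\det S|>1$, then $J^\star_{\rm b}<J^\star_{\rm c}$, and also $J^\star_{\rm a}<J^\star_{\rm b}$ when $p\ge2$. For $p=1$,
\begin{equation}\label{eq:siso}
J_{\rm b}^\star=\sigma^2\big(\mathsf M(A)^2|\det S|^{2}-1\big),\qquad
J_{\rm c}^\star=\sigma^2\big(\mathsf M(A)^2|\det S|^{4}-1\big).
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:closed}.
\end{proof}

\section{Optimal regulation with known and unknown exosystem}
\label{sec:main}

Sections~\ref{sec:lower} and \ref{sec:upper} solve Problem~\ref{prob}. Section~\ref{sec:data} carries the solution over to designs from data, and Section~\ref{sec:rate} applies it to exosignals that need not grow.

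\subsection{A lower bound for all controllers}
\label{sec:lower}

The lower bound holds even if $A$, $B$ and $C$ are revealed to the controller.

\begin{theorem}\label{thm:lower}
Consider case (a), (b) or (c) under Assumptions~\ref{ass:S}--\ref{ass:cost}. Fix $A$, $B$, $C$, the other known matrices, and an arbitrary controller. Then $J\ge J^\star$ for almost every value of the remaining matrices and of $(x(0),w(0))$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

An exceptional set is unavoidable, because an open-loop input computed for one particular system gives $J=0$ on that system. Theorem~\ref{thm:lower} and Lemma~\ref{lem:Sigma}(iii) show that no controller guarantees less than the nominal $J^\star$ on a neighborhood, however small.

\subsection{A regulator that matches the bound}
\label{sec:upper}

We mark nominal quantities with a superscript $\circ$. The regulator has state $(\hat x,\hat\eta)\in\R^{n+2pd}$ and equations
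\begin{equation}\label{eq:ctrl}
\begin{aligned}
(\bar x,\bar\eta)&=(\hat x,\hat\eta)+L(\ym-C^\circ\hat x),&\qquad u&=K^\circ\bar x+H\bar\eta,\\
\hat x^+&=(A^\circ+B^\circ K^\circ)\bar x,&\qquad \hat\eta^+&=\mathcal N(\bar\eta).
\end{aligned}
\end{equation}
In cases (a) and (b) we take $\mathcal N(\bar\eta):=\Phi^\circ\bar\eta$. In case (c) no linear map will do, since the poles of the regulator would have to include the eigenvalues of every $S$ near $S^\circ$.

For a polynomial $\mu(z)=\sum_{i=0}^d\mu_iz^i$ and $\bar\eta=(\bar\eta_0,\dots,\bar\eta_{2d-1})$, let $\mu*\bar\eta$ be the stack of the $d$ vectors $\sum_i\mu_i\bar\eta_{i+j}$, $j=0,\dots,d-1$. Given $\delta\in(0,1]$, in case (c) we take
\begin{equation}\label{eq:N}
\mathcal N(\bar\eta):=\Phi[\hat\mu R^\circ]\,\bar\eta,\qquad
\hat\mu\in\arg\min\big\{|\mu*\bar\eta| : \mu_d=1,\ |\mu-m_S^\circ|\le\delta\big\}.
\end{equation}
The minimizers form a compact convex set. We select the one closest to $m_S^\circ$, which makes $\mathcal N$ a Borel map. Its key property is that, along every steady-state signal, errors of any size propagate almost as they do through the linear model $\Phi^\circ$ with $p+1$ copies.

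\begin{lemma}\label{lem:im}
Consider case (c). There is a constant $\kappa$, depending only on $m_S^\circ$ and $R^\circ$, with the following property. If $|m_S-m_S^\circ|\le\delta$ and $|R-R^\circ|\le\delta$, then for all $w(0)\in\R^d$, all $k$ and all $a\in\R^{2pd}$,
\begin{equation}\label{eq:im}
|\mathcal N(\eta(k)+a)-\eta(k+1)-\Phi^\circ a|\le\kappa\delta|a| .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:im}.
\end{proof}

\begin{theorem}\label{thm:upper}
Consider case (a), (b) or (c), a nominal system satisfying Assumptions~\ref{ass:S}--\ref{ass:cost}, and $\eps>0$. There are $L$, $\delta$ and a neighborhood of the nominal values of the uncertain matrices on which \eqref{eq:ctrl} has the following properties, for all initial states of plant, exosystem and regulator.
\begin{itemize}
\item[(i)] With $v=0$, the error $y$ tends to zero exponentially. With $v=0$ and $w=0$, the closed loop is globally exponentially stable.
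\item[(ii)] With noise, $J\le J^{\star\circ}+\eps\sigma^2$.
\end{itemize}
In case (b), the neighborhood restricts only $A$, $B$ and $C$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Item (i) is the regulation requirement of \cite{source}, here met with an uncertain $S$ and still without a bound on the exosignal. Item (ii) and Theorem~\ref{thm:lower} solve Problem~\ref{prob}.

\subsection{From nominal models to input-output data}
\label{sec:data}

An \emph{experiment} applies a fixed input to \eqref{eq:sys} and records $\ym(0),\dots,\ym(T)$. A \emph{design} assigns a controller to each record, in a jointly Borel way. The controller is then run on the same system with fresh noise, and $J$ denotes its cost for the given record.

\begin{theorem}\label{thm:data}
Consider case (b) or (c) under Assumptions~\ref{ass:S}--\ref{ass:cost}, with $S$ fixed in case (b).
\begin{itemize}
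\item[(i)] For each experiment and each design, almost every system has $J\ge J^\star$ with probability one.
\item[(ii)] Let $\Theta$ be a compact set of systems in which all eigenvalues of $S$ have modulus greater than one, and let $\eps>0$. There are an experiment and a design such that, for every system in $\Theta$, the following holds with probability at least $1-\eps$: the designed controller has property (i) of Theorem~\ref{thm:upper}, and $J\le J^\star+\eps\sigma^2$ from all initial states.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:data}.
\end{proof}

Thus, whenever $J^\star_{\rm b}<J^\star_{\rm c}$, no finite amount of noisy data is a substitute for knowing $S$. Item (ii) is an existence statement, and we give no estimate of the length of the experiment.

\subsection{Convergence rate and noise gain}
\label{sec:rate}

Modes on the unit circle cost nothing in \eqref{eq:Jstar}, because they can be estimated slowly. They do have a cost when a convergence rate is imposed. Let $0<\alpha<1$. We say that a controller has \emph{gain $g$ at rate $\alpha$} on a system if there is a constant $b$ such that, for all $N$ and all deterministic sequences $v$,
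\begin{equation}\label{eq:gain}
\sum_{k<N}\alpha^{-2k}|\ym(k)|^2\le g^2\sum_{k<N}\alpha^{-2k}|v(k)|^2+b .
\end{equation}
For a linear loop, this bounds the sensitivity function by $g$ on $\{|z|\ge\alpha\}$.

\begin{corollary}\label{cor:rate}
Let Assumptions~\ref{ass:S}--\ref{ass:min} hold with $p=1$ and $CB\ne0$, and let the eigenvalues of $A$ and of $A-B(CB)^{-1}CA$ have modulus less than $\alpha$. Set
\[
g^\star:=\frac{|\det S|}{\alpha^{d}}\ \text{ in case (b)},\qquad g^\star:=\Big(\frac{|\det S|}{\alpha^{d}}\Big)^2\ \text{ in case (c)}.
\]
For each controller, the systems on which it has a gain below $g^\star$ at rate $\alpha$ form a null set. For each nominal system and each $g>g^{\star\circ}$, one controller has gain $g$ at rate $\alpha$ on a neighborhood of the nominal matrices.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

For nominal steps and sinusoids the thresholds are $\alpha^{-d}$ and $\alpha^{-2d}$. Note that in case (c) the moduli of the eigenvalues are uncertain along with their arguments. We do not treat the prior knowledge that they equal one exactly.

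\section{Example}
\label{sec:example}

Let $y^+=u-f$ with $f(k)=\Gamma\lambda^kw(0)$, where $d=1$, $|\lambda|>1$ and $r=0$. After a rotation, $\Gamma$ is a multiple of the first basis vector. The three internal models are then diagonal, and Proposition~\ref{prop:closed}, applied to each channel that contains a mode of $S$, gives
\[
\frac{J_{\rm a}^\star}{\sigma^2}=\lambda^2-1,\qquad
\frac{J_{\rm b}^\star}{\sigma^2}=p(\lambda^2-1),\qquad
\frac{J_{\rm c}^\star}{\sigma^2}=(p-1)(\lambda^2-1)+\lambda^4-1 .
\]
For $p=2$ and $\lambda=2$ these values are $3$, $6$ and $18$.

Now let $p=1$. If $\lambda=2$ is known, the regulator $u(k)=2u(k-1)-\frac32\ym(k)$ has sensitivity $(z-2)/(z-\frac12)$ and attains $3\sigma^2$. If we only know that $|\lambda-2|\le\delta$, no controller guarantees less than $15\sigma^2$, for any $\delta>0$. Let $\hat\lambda(k)$ be the point of $[2-\delta,2+\delta]$ closest to $u(k-1)/u(k-2)$, with $\hat\lambda(k):=2$ if $u(k-2)=0$, and take
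\[
u(k)=(\hat\lambda(k)+2)\,u(k-1)-2\hat\lambda(k)\,u(k-2)-3\ym(k)+\tfrac{15}{4}\ym(k-1).
\]
The first two terms apply \eqref{eq:N} to the past two inputs. By Lemma~\ref{lem:im}, the loop is an $O(\delta)$ perturbation of the linear loop with sensitivity $(z-2)^2/(z-\frac12)^2$, which has modulus $4$ on the unit circle. The argument of Appendix~\ref{app:upper} then gives $J=(15+O(\delta))\sigma^2$. An arbitrarily small uncertainty in $\lambda$ therefore multiplies the optimal error variance by five.

\appendix

\section{Proof of Lemma~\ref{lem:tangent}}
\label{app:tangent}

We have $w(k)=\mathcal O^{-1}(\gamma^\top f(k),\dots,\gamma^\top f(k+d-1))$ and $f(k+d)=\Gamma S^dw(k)$. Together these give $R(\q)f=0$. Since $R$ is a rank-one modification of $z^dI_p$, the Cayley--Hamilton theorem yields
\[
\det R(z)=z^{(p-1)d}\Big(z^d-\gamma^\top\Gamma S^d\mathcal O^{-1}\bmat{1&\cdots&z^{d-1}}^\top\Big)=z^{(p-1)d}m_S(z).
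\]
The formula for $\det\mathcal I$ follows. Taking the window at time zero maps $\mathcal T$ bijectively onto the spectral subspace of $\Phi$ for its nonzero eigenvalues. As $\det(zI-\Phi)=\det\mathcal I(z)$ and $m_S(0)\neq0$, we get $\dim\mathcal T=\nu d$.

Let a dot denote a directional derivative with respect to the unknowns. In case (a), $R$ is fixed, so $R(\q)\dot f=0$. The signals $\Gamma S^k\dot w(0)$ span $d$ dimensions by observability. In case (b), $m_S$ is fixed, so $m_S(\q)\dot f=0$. The signals $\dot\Gamma S^kw(0)$ span $pd$ dimensions by controllability.

In case (c), differentiating $R(\q)f=0$ and $m_S(\q)f=0$ gives
\[
R(\q)\dot f=-\dot R(\q)f,\qquad m_S(\q)\dot f=-\dot m_S(\q)f .
\]
Applying $m_S(\q)$ to the first identity shows that $\dot f\in\mathcal T$. By pole placement, the characteristic polynomial of $S+w(0)h^\top$ is an affine function of $h\in\R^d$ that takes every monic value of degree $d$. Hence $\dot m_S$ ranges over all polynomials of degree less than $d$. None of these except zero annihilates $f$, by Assumption~\ref{ass:min}. On the space of derivatives, the map $m_S(\q)$ thus has rank $d$, and its kernel contains the $pd$ dimensions found in case (b). This space has dimension at least $(p+1)d$, so it equals $\mathcal T$.

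\section{Proof of Lemma~\ref{lem:Sigma}}
\label{app:Sigma}

We start with two observations. The first is that
\begin{equation}\label{eq:PBH}
\Ab\zeta=\lambda\zeta,\quad\lambda\ne0,\quad\Cb\zeta=0\quad\Longrightarrow\quad\zeta=0 .
\end{equation}
Write $\zeta=(\zeta_1,\zeta_2)$. If $\zeta_2\ne0$, then $\lambda$ is an eigenvalue of $S$, and nonresonance forces $H\zeta_2=0$. This is impossible for an eigenvector of a block companion matrix. So $\zeta_2=0$, and $\zeta_1=0$ by observability of $(A,C)$.

For the second, let $\mathcal Z\subseteq\im V$ be $\Ab$-invariant, and define $\Sigma(\mathcal Z)$ by \eqref{eq:Jstar} with a basis $VU$ of $\mathcal Z$ in place of $V$. By \eqref{eq:PBH}, $(\Ab_+^{-1},\Cb_+)$ is observable, so $W\succ0$. The Gramian associated with $VU$ is $U^\top WU$. Hence
\begin{equation}\label{eq:mono}
\Sigma(\mathcal Z)=VU(U^\top WU)^{-1}U^\top V^\top\preceq VW^{-1}V^\top=\Sigma,
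\end{equation}
with equality if $\mathcal Z=\im V$.

(i), (ii) The subspace $\im V$ consists of initial values of solutions of $x^+=Ax-Bg$ with $g\in\mathcal T$, and on all such initial values $\Ab$ acts as the time shift. So $\Sigma$ is determined by $(A,B,C)$ and $\mathcal T$. By Lemma~\ref{lem:tangent}, $\mathcal T$ is independent of $\gamma$ and of the basis for $w$. A change of basis for $x$ leaves $\Lambda$ and $\Kb\Sigma\Kb^\top$ unchanged. Lemma~\ref{lem:tangent} also gives $\mathcal T_{\rm a}\subseteq\mathcal T_{\rm b}\subseteq\mathcal T_{\rm c}$, and the ordering follows from \eqref{eq:mono}. If $|\det S|=1$, then $\im V\subseteq\R^n\times\{0\}$ is the same in all three cases.

(iii) Choose $\rho>1$ such that $\Ab^\circ$ has no eigenvalue with $1<|z|\le\rho$. For nearby matrices, the spectral subspace $\mathcal Z$ of $\Ab$ for $\{|z|>\rho\}$ varies continuously, and so does $\Sigma(\mathcal Z)$. The latter equals $\Sigma^\circ$ at the nominal matrices. Now use \eqref{eq:mono} and the continuity of $K$ and $\Lambda$.

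(iv) By \eqref{eq:PBH}, $(\Ab,\Cb)$ is detectable. For $\tau>0$, consider the stationary Kalman filter for this pair with process noise covariance $\tau I$ and measurement noise covariance $I$ \cite[Ch.~4]{anderson}. Its gain $L_\tau$ makes $(I-L_\tau\Cb)\Ab$ Schur. Its filtering error covariance $\Sigma_\tau$ is nondecreasing in $\tau$ and satisfies
\[
\Sigma_\tau=\Xi_\tau(I+\Cb^\top\Cb\,\Xi_\tau)^{-1},\qquad \Xi_\tau:=\Ab\Sigma_\tau\Ab^\top+\tau I .
\]
Since \eqref{eq:filter} has no process noise, its stationary covariance with $L=L_\tau$ is at most $\sigma^2\Sigma_\tau$. It therefore suffices to show that $\Sigma_0:=\lim_{\tau\downarrow0}\Sigma_\tau$ satisfies $\Sigma_0\preceq\Sigma$.

The limit solves the same equation with $\tau=0$, so $\mathcal Z:=\im\Sigma_0$ satisfies $\Ab\mathcal Z=\mathcal Z$. Write $\Sigma_0=V_0W_0^{-1}V_0^\top$ with $V_0$ a basis of $\mathcal Z$ and $W_0\succ0$. Let $\Ab V_0=V_0\Ab_0$ and $\Cb_0:=\Cb V_0$. Then $\Ab_0$ is nonsingular, and the equation becomes
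\[
W_0=\Ab_0^{-\top}W_0\Ab_0^{-1}+\Cb_0^\top\Cb_0 .
\]
For an eigenpair $(\lambda,\zeta)$ of $\Ab_0$, this and \eqref{eq:PBH} give $(1-|\lambda|^{-2})\zeta^*W_0\zeta=|\Cb_0\zeta|^2>0$, so $|\lambda|>1$. Thus $\mathcal Z\subseteq\im V$ and $\Sigma_0=\Sigma(\mathcal Z)$, and \eqref{eq:mono} completes the proof.

\section{Proof of Proposition~\ref{prop:closed}}
\label{app:closed}

For $r=0$ we have $\Lambda=(CB)^\top CB$ and $CB\,\Kb=\bmat{-CA&CBH}=-\Cb\Ab$. This gives $J^\star=\sigma^2(\tr\Omega-p)$. The definition of $W$ implies
\begin{equation}\label{eq:stein}
\Ab_+^\top W\Ab_+=W+(\Cb_+\Ab_+)^\top\Cb_+\Ab_+ .
\end{equation}
Therefore
\[
\det\Omega=\det\big(I+W^{-1}(\Cb_+\Ab_+)^\top\Cb_+\Ab_+\big)=(\det\Ab_+)^2,
\]
and $|\det\Ab_+|=\mathsf M(A)|\det S|^\nu$ by Lemma~\ref{lem:tangent}. The matrix $\Cb\Ab$ is the same in all cases, so $\Omega_{\rm a}\preceq\Omega_{\rm b}\preceq\Omega_{\rm c}$ by Lemma~\ref{lem:Sigma}(ii). Two ordered symmetric matrices with different determinants have different traces, which gives the strict inequalities. For $p=1$, trace and determinant coincide.

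\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\emph{Step 1: parameters.} Let $\theta$ collect $\tilde x(0)$ and the unknowns in $f$. By \eqref{eq:matched}, the laws of $y$ and $u-f$ depend only on $\theta$. By \eqref{eq:reg}, replacing $(x(0),P,Q)$ with $(\tilde x(0),\Pi,\Gamma)$ is a smooth and smoothly invertible change of variables. It is thus enough to prove $J\ge J^\star$ for almost every $\theta$. In case (c), we discard the null set on which $S$ has an eigenvalue of modulus one.

The remaining values of $\theta$ form an open set. It is covered by countably many balls $\mathcal B$ such that, near the closure of $\mathcal B$, one $\gamma$ can be used, $V$ and $\Ab_+$ are smooth in $\theta$, and the eigenvalues of $\Ab_+$ have modulus greater than some $\rho>1$. Fix such a ball. By Cauchy's formula for the powers of $\Ab_+^{-1}$, the matrix $\Ab_+^{-k}$ and its first derivatives in $\theta$ are $O(\rho^{-k})$, uniformly on $\mathcal B$.

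\emph{Step 2: reduction to a Gaussian estimation problem.} Split $\tilde x=x_\theta+x_u$, where
\[
x_\theta^+=Ax_\theta-Bf,\quad x_\theta(0)=\tilde x(0),\qquad x_u^+=Ax_u+Bu,\quad x_u(0)=0 .
\]
The signal $\zeta_\theta:=(x_\theta,\eta)$ is deterministic and smooth in $\theta$. Set
\[
\varphi(k):=\ym(k)-Cx_u(k)=\Cb\zeta_\theta(k)+v(k).
\]
By induction on $k$, the vectors $x_u(k)$, $\ym(k)$ and $u(k)$ are Borel functions of $\varphi(0),\dots,\varphi(k)$, and these functions do not depend on $\theta$. Hence the vector $e$ in \eqref{eq:squares} has the form
\begin{equation}\label{eq:est}
e(k)=\psi_k(\varphi(0),\dots,\varphi(k))-\Kb\zeta_\theta(k)
\end{equation}
with $\psi_k$ independent of $\theta$.

Let $D:=\partial\zeta_\theta(0)/\partial\theta$. By Lemma~\ref{lem:tangent}, we have $\partial\zeta_\theta(j)/\partial\theta=\Ab^jD$, and $\im D$ is the product of $\R^n$ with the spectral subspace of $\Phi$ for its nonzero eigenvalues. In particular, $\im V\subseteq\im D$. Also, $D$ has constant rank $n+\nu d$, so $D^\dagger$ is smooth.

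\emph{Step 3: a bound on $e$.} We claim that, for every measurable $\mathcal E\subseteq\mathcal B$,
\begin{equation}\label{eq:claim}
\liminf_{k\to\infty}\int_{\mathcal E}\E_\theta|e(k)|_\Lambda^2\,d\theta\ge\int_{\mathcal E}J^\star\,d\theta .
\end{equation}
Fix $i\in\{1,\dots,p\}$. Let $\omega_k$ be the $i$th entry of $\Lambda^{1/2}e(k)$, let $b^\top$ be the $i$th row of $\Lambda^{1/2}\Kb V$, and set $\beta:=b^\top W^{-1}b$. The sum of $\sigma^2\beta$ over $i$ is $J^\star$. Consider the vector field
\[
h_k(\theta):=D^\dagger V\Ab_+^{-k}W^{-1}b .
\]
By Step 1, $h_k$ and its first derivatives tend to zero uniformly on $\mathcal B$. By Step 2, the derivative of $\zeta_\theta(j)$ along $h_k$ is $V\Ab_+^{j-k}W^{-1}b$. For fixed $\varphi$, the derivative of $\omega_k$ along $h_k$ is therefore $-\beta$, by \eqref{eq:est}. The derivative along $h_k$ of the log-density of $(\varphi(0),\dots,\varphi(k))$ is
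\[
s_k:=\sigma^{-2}\sum_{j=0}^kv(j)^\top\Cb_+\Ab_+^{j-k}W^{-1}b,\qquad\text{and}\qquad\E_\theta s_k^2\le\beta/\sigma^2 .
\]

For $M>0$, let $\phi(t):=M\tanh(t/M)$. Since $\phi$ and $\phi'$ are bounded and the density is Gaussian, $\E_\theta\phi(\omega_k)$ is continuously differentiable in $\theta$. Its derivative along $h_k$ is
\[
g_k(\theta):=\E_\theta[\phi(\omega_k)s_k]-\beta\,\E_\theta\phi'(\omega_k).
\]
For smooth $\pi$ with compact support in $\mathcal B$, integration by parts gives
\[
\int\pi g_k\,d\theta=-\int\operatorname{div}(\pi h_k)\,\E_\theta\phi(\omega_k)\,d\theta\longrightarrow0 .
\]
Moreover, $|g_k|\le M\sqrt\beta/\sigma+\beta$, which is bounded on $\mathcal B$. As such functions $\pi$ are dense in $L^1(\mathcal B)$, it follows that $\int_{\mathcal E}g_k\,d\theta\to0$.

Next we use the elementary inequalities
\[
\omega_k^2\ge\phi(\omega_k)^2\ge2\sigma^2\phi(\omega_k)s_k-\sigma^4s_k^2,\qquad \phi'(\omega_k)\ge1-\omega_k^2/M^2 .
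\]
Taking expectations, with $\bar\beta:=\sup_{\mathcal B}\beta$, we obtain
\[
(1+2\sigma^2\bar\beta/M^2)\,\E_\theta\omega_k^2\ge\sigma^2\beta+2\sigma^2g_k ,
\]
which is trivially true if the left side is infinite. Integrate over $\mathcal E$, let $k\to\infty$, then let $M\to\infty$, and sum over $i$. This proves \eqref{eq:claim}.

\emph{Step 4: from $e$ to the cost.} Suppose that $J<J^\star$ on a subset of $\mathcal B$ of positive measure. Then there are $\eps>0$, $N_0$ and a set $\mathcal E\subseteq\mathcal B$ of positive measure such that
\begin{equation}\label{eq:contra}
\frac1N\sum_{k<N}\E_\theta c(k)\le J^\star-\eps\qquad\text{for all }\theta\in\mathcal E,\ N\ge N_0 .
\end{equation}
The numbers $a_k:=\int_{\mathcal E}\E_\theta c(k)\,d\theta$ are nonnegative and have bounded averages. Hence $a_N+\dots+a_{N+n-1}$ stays bounded along some sequence $N\to\infty$. Furthermore, $|\tilde x(N)|_X^2$ is at most a constant times $c(N)+\dots+c(N+n-1)$. This follows from observability in \eqref{eq:matched} if $r>0$, and from $X=C^\top C$ if $r=0$. Summing \eqref{eq:squares} gives
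\[
\sum_{k<N}|e(k)|_\Lambda^2\le\sum_{k<N}c(k)+|\tilde x(N)|_X^2 .
\]
Take expectations, integrate over $\mathcal E$, divide by $N$, and pass to the limit along the sequence above. By \eqref{eq:claim} and \eqref{eq:contra} we get $\int_{\mathcal E}J^\star d\theta\le\int_{\mathcal E}(J^\star-\eps)\,d\theta$, a contradiction.

\section{Proof of Lemma~\ref{lem:im}}
\label{app:im}

Let $\hat\mu$ be the minimizer for $\bar\eta=\eta(k)+a$, regarded as a fixed polynomial. There is $\kappa_1$ such that $|\mu*a|\le\kappa_1|a|$ whenever $|\mu-m_S^\circ|\le1$. The polynomial $m_S$ is feasible in \eqref{eq:N}, and $m_S*\eta(k)=0$. Therefore
\begin{equation}\label{eq:res}
|\hat\mu*\eta(k)|\le|\hat\mu*\bar\eta|+\kappa_1|a|\le|m_S*\bar\eta|+\kappa_1|a|\le2\kappa_1|a| .
\end{equation}
The vector to be estimated in \eqref{eq:im} is
\[
\big(\Phi[\hat\mu R^\circ]-\Phi[m_S^\circ R^\circ]\big)a+\big(\Phi[\hat\mu R^\circ]\eta(k)-\eta(k+1)\big).
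\]
The first term is at most a constant times $\delta|a|$. In the second term, all blocks vanish except the last, which equals
\[
-\big(R^\circ(\q)\hat\mu(\q)f\big)(k)=\big((R-R^\circ)(\q)\,\hat\mu(\q)f\big)(k).
\]
Here we used that $\hat\mu$ is scalar and that $R(\q)f=0$, which holds for every $w(0)$. Since $R-R^\circ$ has degree less than $d$, the right side is its coefficient matrix applied to $\hat\mu*\eta(k)$. By \eqref{eq:res}, its norm is at most $2\kappa_1\delta|a|$.

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

Take $L$ from Lemma~\ref{lem:Sigma}(iv), applied to the nominal system with $\eps/2$. For small $\delta$, choose the neighborhood so that $A$, $B$, $C$ are within $\delta$ of their nominal values and, in case (c), so are $m_S$ and $R$. Then \eqref{eq:im} holds in case (c) by Lemma~\ref{lem:im}. In cases (a) and (b) its left side is zero, and in case (b) this is so for all $P$ and $Q$. Below, implied constants are independent of $\delta$, $\sigma$ and the initial states.

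Let $\chi:=(\tilde x,\hat x,\hat\eta-\eta)$. By \eqref{eq:matched} and \eqref{eq:ctrl}, the vectors $y$, $\bar x$, $\bar\eta-\eta$ and $u-f=K^\circ\bar x+H(\bar\eta-\eta)$ are linear in $(\chi,v)$, with coefficients within $O(\delta)$ of the nominal ones. With \eqref{eq:im}, we get
\begin{equation}\label{eq:loop}
\chi^+=\mathcal F\chi+\mathcal Gv+\Delta,\qquad|\Delta|\le O(\delta)(|\chi|+|v|),
\end{equation}
where $\mathcal F$ and $\mathcal G$ depend only on $L$ and the nominal system.

We call \eqref{eq:loop} with $\Delta=0$ and nominal coefficients the \emph{linear loop}. In it, $\xi:=(\bar x-\tilde x,\bar\eta-\eta)$ obeys \eqref{eq:filter}, and
\[
e=\Kb^\circ\xi,\qquad \tilde x^+=(A^\circ+B^\circ K^\circ)\tilde x+B^\circ e .
\]
So the eigenvalues of $\mathcal F$ are those of $A^\circ+B^\circ K^\circ$ and $(I-L\Cb^\circ)\Ab^\circ$, and $\mathcal F$ is Schur. By \eqref{eq:squares}, the cost of the linear loop is the stationary value of $\E|\Kb^\circ\xi|_{\Lambda^\circ}^2$, which is at most $J^{\star\circ}+\eps\sigma^2/2$.

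Choose a norm $\|\cdot\|$ in which $\mathcal F$ is a strict contraction. For small $\delta$, \eqref{eq:loop} gives $\|\chi^+\|\le\varrho\|\chi\|+O(1)|v|$ with a fixed $\varrho<1$. This proves item (i). By Minkowski's inequality, it also gives $\limsup_k(\E|\chi(k)|^2)^{1/2}=O(\sigma)$.

Let $\chi_{\rm lin}$ be the state of the linear loop driven by the same noise. Then $(\chi-\chi_{\rm lin})^+=\mathcal F(\chi-\chi_{\rm lin})+\Delta$, so
\[
\limsup_k\big(\E|\chi(k)-\chi_{\rm lin}(k)|^2\big)^{1/2}=O(\delta\sigma).
\]
Hence $J$ differs from the cost of the linear loop by $O(\delta\sigma^2)$, and item (ii) follows for small $\delta$.

\section{Proof of Theorem~\ref{thm:data}}
\label{app:data}

(i) For each fixed record, the systems with $J<J^\star$ form a null set, by Theorem~\ref{thm:lower}. By Fubini's theorem, for almost every system the records with $J<J^\star$ form a null set. The record has a density, so this set has probability zero.

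(ii) Let the input be zero except at the times $j^2$, $j\ge1$, when its component $1+(j\bmod p)$ equals $j^2$. For $T\le\infty$, set $\|z\|_T^2:=\sum_{k=0}^T|z(k)|^2/(k+1)^2$. Call two systems \emph{equivalent} if their matrices $(A,B,C,S,\Gamma)$ agree after changes of basis for $x$ and $w$.

We first show that two systems of $\Theta$ whose noise-free outputs satisfy $\|y-y'\|_\infty<\infty$ are equivalent. Let $G$, $G'$ be their transfer matrices from $u$ to $y$, and let $\pi$ be the product of the characteristic polynomials of $A$, $A'$, $S$, $S'$. Then $N:=\pi\cdot(G-G')$ is a matrix polynomial and $\pi(\q)(y-y')=N(\q)u$. The shift is bounded for $\|\cdot\|_\infty$, so $\|N(\q)u\|_\infty<\infty$. Suppose that a coefficient $N_i$ has a nonzero column. Then $(N(\q)u)(j^2-i)$ equals $j^2$ times that column for infinitely many $j$, and the norm is infinite. Hence $G=G'$, and by minimality we may assume $(A,B,C)=(A',B',C')$.

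Now $y-y'$ is an output of this plant with input $f'-f$. If $f'\ne f$, a minimal generator of $f'-f$ has its eigenvalues among those of $S$ and $S'$, so its state grows exponentially. Its cascade with the plant is observable, by nonresonance. This contradicts $\|y-y'\|_\infty<\infty$. Thus $f=f'$, and Assumption~\ref{ass:min} gives the equivalence.

By Theorem~\ref{thm:upper} and Lemma~\ref{lem:Sigma}(iii), each system in $\Theta$ has an open neighborhood on which one controller has both required properties. These properties are preserved by equivalence, so we enlarge each neighborhood to an open set that is closed under it. By compactness, we obtain finitely many such sets $\mathcal U_i$, each with its controller, and compact sets $\Theta_i\subseteq\mathcal U_i\cap\Theta$ that cover $\Theta$.

Put $b:=2p\sigma^2/\eps$. The compact set $\Theta_i\times(\Theta\setminus\mathcal U_i)$ contains no equivalent pair. On it, the continuous functions $\|y-y'\|_T^2$ therefore increase to infinity with $T$. Hence there is a finite $T$ such that $\|y-y'\|_T^2>4b$ on all these sets. The design returns the controller of the first $i$ for which some system in $\Theta_i$ has an output $y'$ with $\|\ym-y'\|_T^2\le b$, and any controller if there is no such $i$.

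By Markov's inequality, $\|v\|_T^2\le b$ with probability at least $1-\eps$. In that event such an $i$ exists, because the true system lies in some $\Theta_i$. For the selected $i$, the true output satisfies $\|y-y'\|_T^2\le4b$. So the true system belongs to $\mathcal U_i$.

\section{Proof of Corollary~\ref{cor:rate}}
\label{app:rate}

Multiply all signals at time $k$ by $\alpha^{-k}$. This divides $A$, $B$, $P$, $S$ by $\alpha$, maps controllers bijectively to controllers, and removes the weights from \eqref{eq:gain}. We work with the scaled system. It satisfies Assumptions~\ref{ass:S}--\ref{ass:cost} with $r=0$, its matrix $\Ab$ has no eigenvalue of modulus one, and $|\det\Ab_+|=g^\star$.

For the first claim, apply \eqref{eq:gain} to white Gaussian $v$ and take expectations. Since $y(k)$ is independent of $v(k)$, we have $\E|\ym(k)|^2=\E|y(k)|^2+\sigma^2$, and so $J\le\sigma^2(g^2-1)$. By Theorem~\ref{thm:lower} and \eqref{eq:siso}, $g\ge g^\star$ for almost every system.

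For the second claim, use \eqref{eq:ctrl} with $L:=\Sigma\Cb^\top$, where all matrices are now nominal. Since $L\in\im V$, this subspace is invariant under $(I-L\Cb)\Ab$, and the map induced on the quotient is the same as for $\Ab$. By \eqref{eq:stein}, the restriction to $\im V$ is
\[
(I-W^{-1}\Cb_+^\top\Cb_+)\Ab_+=W^{-1}\Ab_+^{-\top}W .
\]
Thus $(I-L\Cb)\Ab$ is Schur, and \eqref{eq:loop} holds with $\mathcal F$ Schur.

Because $C(A+BK)=0$, we have $C\hat x(k)=0$ for $k\ge1$, so $\ym$ equals the innovation $\ym-C\hat x$. In the linear loop, the transfer function from $v$ to $\ym$ is therefore
\[
\frac{\det(zI-\Ab)}{\det(zI-(I-L\Cb)\Ab)}=\prod_{\lambda}\frac{z-\lambda}{z-1/\bar\lambda},
\]
where $\lambda$ runs over the eigenvalues of $\Ab_+$. Its modulus on the unit circle is $|\det\Ab_+|=g^{\star\circ}$.

Finally, let $\|\cdot\|_2$ be the $\ell_2$ norm over $0\le k<N$. The contraction estimate for \eqref{eq:loop} gives $\|\chi\|_2=O(\|v\|_2+|\chi(0)|)$, and then $\|\chi-\chi_{\rm lin}\|_2=O(\delta)(\|v\|_2+|\chi(0)|)$ when $\chi_{\rm lin}(0)=\chi(0)$. Hence, uniformly in $N$,
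\[
\|\ym\|_2\le(g^{\star\circ}+O(\delta))\|v\|_2+O(|\chi(0)|).
\]
For small $\delta$, this implies \eqref{eq:gain}.

\end{document}
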